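# Abstract Model Repair with Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Repair asks for a Kripke structure that satisfies a CTL formula $\phi$ and is as close as possible to a given structure with $n$ states. The abstraction-based algorithm of Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka is complete for formulas without conjunction or nesting, and it has no approximation guarantee. We give an algorithm that is sound and complete for all of CTL. Our main result is that it is nearly minimal on *lp*-CTL, a fragment with conjunction, nesting, liveness and existential properties. Suppose that the propositional parts of $\phi$ are jointly satisfiable, and that the abstraction is stable under a counting form of refinement. Then a linear program over the abstract model determines the minimum concrete distance up to a factor $O(|\phi|^2\log n\log\log n)$. Randomized rounding on the concrete model attains this factor in expectation. For the universal safety part of the fragment, the factor is $O(|\phi|^2)$ and the algorithm is deterministic. Under standard complexity assumptions, exact minimality is intractable already for $AGp$, and no polylogarithmic factor is possible if joint satisfiability is dropped or a new production is added to the grammar.

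## 1. Introduction

When a Kripke structure $M$ violates a CTL formula $\phi$, the *Model Repair* problem asks for a structure that satisfies $\phi$ and differs from $M$ in as few states, transitions and labels as possible.

To cope with *state explosion*, Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka [1] proposed *Abstract Model Repair*, in which a small abstraction of $M$ is repaired and the changes are carried back to $M$. Their algorithm is complete, and polynomial in the abstract model, for *mr*-CTL, a fragment without conjunction or nested path quantifiers. It pursues minimality through a heuristic ordering of repair operations. Other algorithms handle all of CTL, on the concrete model [2, 3] or on a symmetry quotient [4], by nondeterministic search or SAT solving. To our knowledge, no earlier polynomial-time algorithm has a nontrivial approximation ratio for nested or conjunctive formulas, with or without abstraction.

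In this paper, the abstract model records cardinalities and is repaired *fractionally*. The fractional repair is then rounded. Our contributions are the following.

- We give a repair algorithm that is sound and complete for full CTL. For each fixed formula, its abstract phase is polynomial in the abstract model (Theorem 5.3). Completeness alone follows easily from CTL satisfiability, so the main work concerns the distance.
- We prove near-minimality for the fragment *lp*-CTL, provided that the formula is *compatible* and the abstraction is *adequate* (Theorem 5.4). Compatibility means that the propositional parts are jointly satisfiable. Adequacy can always be reached by refinement. The expected ratio is $O(|\phi|^2\log n\log\log n)$, and the ratio is $O(|\phi|^2)$ for the universal safety part. The comparison is with *all* concrete repairs, including those that the abstraction cannot express.
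- For a fixed formula and one initial state, we weaken compatibility at the price of a factor equal to the maximum in-degree (Theorem 5.5). This covers mutual exclusion with starvation freedom.
- We prove conditional lower bounds showing that approximation is unavoidable, that compatibility cannot simply be dropped, and that the grammar admits no further production (Theorem 6.1).

*Organization.* Sections 2 and 3 define the problem and the abstractions. Section 4 introduces the fragment and the repair operations. Section 5 presents the algorithm, its properties and its complexity. Section 6 proves the lower bounds, Section 7 discusses related work, and Section 8 concludes.

## 2. Kripke Structures and the Model Repair Problem

A *Kripke structure* (KS) $M=(S,S_0,R,L)$ has a finite set $S$ of states, initial states $S_0\ne\emptyset$, a total transition relation $R$, and a labeling $L$. Put $n=|S|$ and $|M|=|S|+|R|$. We write $M\models\phi$ if every initial state satisfies $\phi$. Propositions that do not occur in $\phi$ are ignored and never changed.

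We write $Q$ for either path quantifier, and $V$ for either until ($U$) or weak until ($W$). As usual, $QF\psi=Q[\mathit{true}\ U\,\psi]$ and $QG\psi=Q[\psi\,W\mathit{false}]$. In *positive normal form* (PNF), only propositions are negated. A *leaf* of a formula is a maximal propositional subformula.

**Definition 2.1** ([1]). The distance between two KSs is
$$d(M,M')=|S\triangle S'|+|R\triangle R'|+|\{s\in S\cap S' : L(s)\neq L'(s)\}|.$$
A *repair* of $M$ for $\phi$ is a KS $M'\models\phi$ with the same initial states. We write $\mathrm{opt}(M,\phi)$ for the least distance from $M$ to a repair.

In the Model Repair problem $M\not\models\phi$, so $\mathrm{opt}(M,\phi)\geq1$.

## 3. Abstraction and Refinement with Counting

### 3.1. Abstraction

A partition of $S$ into *abstract states* induces a *Kripke Modal Transition System* (KMTS). It has a may-transition from $A$ to $B$ if some state of $A$ has a successor in $B$, and a must-transition if every state of $A$ has one. We always take $S_0$ to be a union of abstract states.

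A relation $P\subseteq A\times B$ is *biregular* if every $s\in A$ occurs in $|P|/|A|$ pairs and every $t\in B$ occurs in $|P|/|B|$ pairs.

**Definition 3.1.** A *regular KMTS* is one in which labels are constant on abstract states and every $R\cap(A\times B)$ is biregular. Its *classes* are the abstract states and the nonempty sets $R\cap(A\times B)$. It records their cardinalities.

**Definition 3.2.** A *pair abstraction* is a partition of $S\times S$ into *classes* such that:

1. $R$ and the identity relation $\mathit{Id}$ are unions of classes, and the converse of a class is a class.
2. The classes inside $\mathit{Id}$, viewed as abstract states, respect labels and $S_0$.
3. For classes $P,P',T$, the number $\kappa^T_{P,P'}$ of states $t$ with $(s,t)\in P$ and $(t,u)\in P'$ is the same for all $(s,u)\in T$.

The abstract model records the information in (1) and (2), the cardinalities of the classes, and the numbers $\kappa$.

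Regular KMTSs correspond to equitable partitions, and pair abstractions to coherent configurations. We write $|\hat M|$ for the description size of an abstract model $\hat M$, with numbers in binary.

**Lemma 3.3.** In a pair abstraction, every class is a biregular relation between two abstract states. Unions of classes are closed under composition and reflexive transitive closure, and these operations take time polynomial in $|\hat M|$. In both kinds of abstraction, the abstract states form a bisimulation.

*Proof.* Let $I_A$ be the identity on $A$. For $(s,t)\in P$, the constant $\kappa^P_{I_A,P}$ indicates whether $s\in A$, so all sources of $P$ lie in one abstract state $A$. Each $s\in A$ is the source of $\kappa^{I_A}_{P,P^{-1}}$ pairs. Targets are symmetric. The composition $P;P'$ is the union of the classes $T$ with $\kappa^T_{P,P'}>0$, and closure is obtained by iteration. Finally, biregularity makes every may-transition a must-transition. ∎

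*Example.* Both kinds of extra information are needed to estimate the optimum.

Let the initial state have $N$ successors, and let these $N+1$ states satisfy $p$. The successors lead either to one common $\neg p$-state with a self-loop or to $N$ private ones. The two models have the same three-state KMTS, but their optima for $AGp$ are $1$ and $N$.

Next let $p$ hold nowhere, and let the $N$ successors form either one cycle or $N$ self-loops. The two models have the same regular KMTS, counts included, but their optima for $AGEFp$ are $1$ and $N$.

### 3.2. Refinement

Repeatedly splitting classes whose members have different counts refines any abstraction to a regular KMTS or a pair abstraction. These procedures are colour refinement (see [5]) and the Weisfeiler–Leman algorithm [6]. They always terminate, in time polynomial in $|M|$, although in the worst case all classes become singletons. The orbits of any automorphism group of $M$ already satisfy the definitions. We use this in Section 5.4.

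## 4. The Repair Framework

### 4.1. The fragment

**Definition 4.1** (*lp*-CTL). Let $\beta$ range over propositional formulas, and read $\wedge$ as commutative. The *lp*-CTL formulas are the formulas $\phi$ generated by
$$\begin{aligned}
\varepsilon&::=\beta\mid\varepsilon\vee\varepsilon\mid\beta\wedge\varepsilon\mid EX\varepsilon\mid E[\beta\,V\varepsilon]\\
\pi&::=\beta\mid\pi\vee\pi\mid A[\phi\,V\pi]\\
\phi&::=\varepsilon\mid\pi\mid\phi\wedge\phi\mid\phi\vee\phi\mid AX\phi .
\end{aligned}$$
Such a formula is *safe* if it contains neither $E$ nor $U$. An abstraction is *adequate* for $\phi$ if it is a regular KMTS and $\phi$ is safe, or if it is a pair abstraction.

**Definition 4.2.** A PNF formula is *compatible* if some valuation $\lambda$ satisfies all its leaves other than the constant $\mathit{false}$.

We take $\lambda$ to be supplied with the formula. It can be read off directly when no proposition occurs both negated and unnegated.

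*Example.* The two case-study properties of [1], $AGEXq$ and $AG(\neg p\vee q)$, are compatible *lp*-CTL formulas, and neither is in *mr*-CTL. Another example is
$$AG(\neg\mathit{req}\vee AF\mathit{ack})\wedge AGEF\mathit{reset}\wedge AFAG\,\neg\mathit{err}.$$
Every basic formula of *mr*-CTL, and its negation, is also equivalent to a compatible *lp*-CTL formula. With one initial state, a disjunction can be repaired through its cheapest disjunct. Our guarantee therefore extends to all disjunctions of these formulas.

We simplify compatible formulas by the rules
$$\mathit{false}\wedge\psi,\ \ QX\mathit{false},\ \ Q[\psi\,U\mathit{false}]\ \mapsto\ \mathit{false},\qquad \mathit{false}\vee\psi,\ \ Q[\mathit{false}\ V\psi]\ \mapsto\ \psi .$$
They preserve meaning, compatibility and membership in the grammar. Afterwards, either the formula is $\mathit{false}$, or the leaf $\mathit{false}$ occurs only as the second argument of $W$. In the rest of this section, $\phi$ is a simplified compatible *lp*-CTL formula other than $\mathit{false}$.

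### 4.2. Basic repair operations

Let $\sigma$ be a new state with label $\lambda$ and a self-loop. By structural induction, $\sigma$ satisfies every subformula of $\phi$ built from its leaves, except $\mathit{false}$.

**Definition 4.3.** To *upgrade* a state $s$, relabel it by $\lambda$ and add the transition $(s,\sigma)$. To *cut* a transition $(s,t)$, remove it and add $(s,\sigma)$. For $Y\subseteq S$ and $Z\subseteq R$, the KS $M[Y,Z]$ is obtained by adding $\sigma$, upgrading $Y$ and cutting $Z$. If $Y=Z=\emptyset$, we omit $\sigma$.

Each operation costs at most $2$, and so does $\sigma$ with its loop. Hence
$$d(M,M[Y,Z])\le 4(|Y|+|Z|).\tag{1}$$
A leaf that holds at a state of $M$ still holds there in $M[Y,Z]$.

### 4.3. Existential subformulas

Let $[\beta]$ be the identity relation on the $\beta$-states of $M$. Define reflexive relations on $S$ by
$$\begin{gathered}
D_\beta=\mathit{Id},\qquad D_{\varepsilon\vee\varepsilon'}=D_\varepsilon\cup D_{\varepsilon'},\qquad D_{\beta\wedge\varepsilon}=\mathit{Id}\cup[\beta];D_\varepsilon,\\
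D_{EX\varepsilon}=\mathit{Id}\cup R;D_\varepsilon,\qquad D_{E[\beta V\varepsilon]}=([\beta];R)^*;D_\varepsilon .
\end{gathered}$$
For a KS $M'$, call $s\in S\cap S'$ *touched* if it is relabeled or is the source of a transition in $R'\setminus R$.

**Lemma 4.4.** Let $\varepsilon$ be a subformula of $\phi$ of the first kind in Definition 4.1, and let $s\in S$.

(a) If $s\in S'$ and $M',s\models\varepsilon$, then $M,s\models\varepsilon$ or $D_\varepsilon(s)$ contains a touched state.

(b) Suppose $\varepsilon\neq\mathit{false}$. If $M,s\models\varepsilon$ or $D_\varepsilon(s)$ meets $Y$, then $M[Y,Z],s\models\varepsilon$.

*Proof.* Both parts are by structural induction.

(a) If $s$ is touched, use reflexivity. Otherwise $s$ keeps its label and has no new successors. The cases $\beta$, $\vee$, $\wedge$ and $EX$ then follow directly from the induction hypothesis.

For $E[\beta\,V\varepsilon']$, follow a witnessing path in $M'$ to the first state $t$ that is touched or satisfies $\varepsilon'$ in $M'$. This prefix is a path of $M$ whose states before $t$ satisfy $\beta$ in $M$. Apply reflexivity or the induction hypothesis at $t$. If there is no such $t$, then $V=W$ and the whole path is a witness in $M$.

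(b) The states in $Y\cup\{\sigma\}$ have label $\lambda$ and successor $\sigma$, so they satisfy every such $\varepsilon$. Let $s\notin Y$. The cases $\beta$, $\vee$ and $\wedge$ are immediate. For $EX\varepsilon'$, some $R$-successor $t$ satisfies the premise for $\varepsilon'$. Use $t$ as the witness, or $\sigma$ if $(s,t)$ is cut.

For $E[\beta\,V\varepsilon']$, the premise gives a path of $M$ through $\beta$-states. Either it is infinite and $V=W$, or it leads to a state $t$ that satisfies the premise for $\varepsilon'$. Such a $t$ satisfies $E[\beta\,V\varepsilon']$ in $M[Y,Z]$: by induction if $\varepsilon'\ne\mathit{false}$, and because $t\in Y$ otherwise. Follow this path, diverting to $\sigma$ at the first cut transition. ∎

### 4.4. Universal subformulas

We use an auxiliary predicate $\mathit{Acyc}_\beta$. It holds at a state of a KS if that state lies on no cycle of $\neg\beta$-states.

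Define a propositional formula $b(\pi)$ by $b(\beta)=\beta$, $b(\pi\vee\pi')=b(\pi)\vee b(\pi')$ and $b(A[\psi\,V\pi])=b(\pi)$. The translation $\psi\mapsto\psi^*$ fixes leaves and formulas beginning with $E$, commutes with $\wedge$, $\vee$ and $AX$, and sets
$$A[\psi\,W\pi]^*=A[(\pi^*\vee\psi^*)\ W\ b(\pi)],$$
$$A[\psi\,U\pi]^*=A[(\pi^*\vee(\psi^*\wedge\mathit{Acyc}_{b(\pi)}))\ W\ b(\pi)].$$
When $\pi$ is a leaf, the disjunct $\pi^*$ is redundant and we omit it.

**Lemma 4.5.** The formulas $\psi$ and $\psi^*$ are equivalent at every state of every finite KS.

*Proof.* Write $b=b(\pi)$. By induction on $\pi$, using the expansion law for $V$, the implications
$$b\Rightarrow\pi\qquad\text{and}\qquad\pi\wedge\neg b\Rightarrow AX\pi\tag{2}$$
are valid. Also, $A[\chi\,W b]$ holds at $s$ exactly when $\chi$ holds at every state reachable from $s$ by a path consisting of $\neg b$-states. By induction on the formula, it suffices to check the two displayed clauses.

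Suppose that $s\models A[\psi\,V\pi]$, and let $t$ be reachable in this way. By (2) applied to $A[\psi\,V\pi]$, this formula holds at $t$. Hence $t\models\pi\vee\psi$. Suppose further that $V=U$, that $t\not\models\pi$, and that $t$ lies on a $\neg b$-cycle. By (2), no state of the cycle satisfies $\pi$. This contradicts $t\models A[\psi\,U\pi]$.

Conversely, suppose that the translation holds at $s$, and take a path from $s$. Until $\pi$ occurs, its states violate $b$ and therefore satisfy $\psi$. If $V=U$, they also satisfy $\mathit{Acyc}_b$, so none of them repeats and $\pi$ must occur. ∎

We view $\phi^*$ as a tree. Its inner nodes are $\wedge$, $\vee$, $AX$ and the unary operators $A[\,\cdot\,W\beta]$. Its *atoms* are formulas $\varepsilon\neq\mathit{false}$ and predicates $\mathit{Acyc}_\beta$. It has $h\le4|\phi|$ nodes. By Lemma 4.5, $\sigma$ satisfies every $W$-node and every argument of $AX$.

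For each $\beta=b(\pi)$, put $c_\beta=1$ if $\lambda\models\beta$. Otherwise $\beta$ is equivalent to $\mathit{false}$, and we put $c_\beta=0$.

## 5. The Abstract Model Repair Algorithm

The algorithm takes an abstract model $\hat M$ and a CTL formula $\phi$.

> **Algorithm 1.**
> 1. Unless $\phi$ is a compatible *lp*-CTL formula and $\hat M$ is adequate for it, return *Replace*$(\hat M,\phi)$.
> 2. Simplify $\phi$. If the result is $\mathit{false}$, return FAILURE.
> 3. Compute $(x,y,z):=$ *Relax*$(\hat M,\phi^*)$.
> 4. Compute $(Y,Z):=$ *Round*$(x,y,z)$ and return $M[Y,Z]$.

### 5.1. Primitive functions

**Replace.** In time $2^{O(|\phi|)}$, one can decide whether $\phi$ is satisfiable and, if it is, construct a finite KS with a state $r\models\phi$ [7]. If $\phi$ is unsatisfiable, return FAILURE. Otherwise add this KS to the KMTS, with its transitions as must-transitions. Remove the outgoing transitions of each initial abstract state, give that state the label of $r$, and add must-transitions from it to the successors of $r$. Concretely, the same changes are made at every state of $S_0$.

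**Relax.** We first describe a linear program over $M$, which the algorithm never builds. Its variables are nonnegative:

- $y_s$ for each state $s$, the extent to which $s$ is upgraded;
- $z_{st}$ for each transition, the extent to which it is cut;
- $x_{\theta,s}$ for each node $\theta$ of $\phi^*$ and state $s$, the extent to which $\theta$ is required at $s$;
- $\delta_\theta(s,t)$ for each atom $\theta=\mathit{Acyc}_\beta$ and pair of states.

The program minimizes $\sum_s y_s+\sum_{(s,t)\in R}z_{st}$ subject to $x_{\phi^*,s}\ge1$ for $s\in S_0$ and to the following constraints. Satisfaction refers to $M$.

- **(L1)** For $\theta=\theta_1\wedge\theta_2$: $\ x_{\theta,s}\le x_{\theta_1,s}$ and $x_{\theta,s}\le x_{\theta_2,s}$.
- **(L2)** For $\theta=\theta_1\vee\theta_2$: $\ x_{\theta,s}\le x_{\theta_1,s}+x_{\theta_2,s}$.
- **(L3)** For $\theta=AX\theta_1$ and $(s,t)\in R$: $\ x_{\theta,s}\le z_{st}+x_{\theta_1,t}$.
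- **(L4)** For $\theta=A[\theta_1W\beta]$, $s\not\models\beta$ and $(s,t)\in R$:
$$x_{\theta,s}\le c_\beta y_s+x_{\theta_1,s},\qquad x_{\theta,s}\le c_\beta y_s+z_{st}+x_{\theta,t}.$$
- **(L5)** For an atom $\varepsilon$ and $s\not\models\varepsilon$: $\ x_{\varepsilon,s}\le\sum_{t\in D_\varepsilon(s)}y_t$.
- **(L6)** For $\theta=\mathit{Acyc}_\beta$, let $R_\beta$ be the set of transitions between $\neg\beta$-states. Require $\delta_\theta(s,s)=0$ and
$$\delta_\theta(s,u)\le\delta_\theta(s,t)+c_\beta y_t+z_{tu}\quad\text{for }(t,u)\in R_\beta,$$
$$x_{\theta,s}\le\delta_\theta(s,t)+c_\beta y_t+z_{ts}\quad\text{for }(t,s)\in R_\beta .$$

The *abstract program* identifies variables of the same kind, and for the same node, whose states or pairs lie in the same class. By Lemma 3.3, it can be written down from $\hat M$ alone. For example, if $s\in A$, the sum in (L5) becomes $\sum_P(|P|/|A|)\,y_{B(P)}$. Here $P$ ranges over the classes in $D_\varepsilon$ with source $A$, and $B(P)$ is the target of $P$. For safe formulas this sum is just $y_A$.

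*Relax* returns an optimal solution of the abstract program. We denote its value by $\nu$. It is also a solution of the concrete program, with the same value.

**Round.** Define the *width* $w(\theta)$ to be $1$ at atoms, the sum of the children's widths at $\vee$, and their maximum at other nodes. Put $w=w(\phi^*)\le h$. A node $\theta$ is *demanded* at $s$ if $x_{\theta,s}\ge1/(2w)$. We use the following result.

**Theorem 5.1** (Bringmann, Fischer, Haeupler and Latypov [8, Theorem 2.8]). Let $G$ be a digraph with $N$ vertices, $m$ arcs and positive integer lengths $\ell$, and let $\Lambda\geq1$. In expected time $\tilde O(m)$ one can sample a set $F$ of arcs with two properties. Any two vertices in the same strongly connected component of $G-F$ are at distance at most $\Lambda$ in $G$, in both directions. Each arc $a$ belongs to $F$ with probability $O(\log N\log\log N)\cdot\ell(a)/\Lambda$.

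*Round* collects the sets $Y$ and $Z$ in three steps.

*Step 1 (thresholds).* For $\rho\in[1/2,1]$, put $\tau_\theta=\rho\,w(\theta)/w$ and select these operations.

- Upgrade every $s$ with $y_s\ge1/(2w)$.
- For $\theta=AX\theta_1$, cut $(s,t)$ if $x_{\theta,s}-z_{st}<\tau_\theta\le x_{\theta,s}$.
- For $\theta=A[\theta_1W\beta]$ and $s\not\models\beta$, put $x'=x_{\theta,s}-c_\beta y_s$. Upgrade $s$ if $x'<\tau_\theta\le x_{\theta,s}$. Cut $(s,t)$ if $x'-z_{st}<\tau_\theta\le x'$.

Use a value of $\rho$ that selects the fewest concrete operations.

*Step 2 (sampling).* Call $(\varepsilon,s)$ *open* if $\varepsilon$ is an atom beginning with $E$, it is demanded at $s$, and $M,s\not\models\varepsilon$. Skip this step if no pair is open. Otherwise upgrade each state $t$ independently with probability $\min(1,\,2w\lceil\ln(2hn)\rceil y_t)$. Then upgrade $s$ for every open pair $(\varepsilon,s)$ such that no state of $D_\varepsilon(s)$ was sampled.

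*Step 3 (cycles).* Treat each atom $\mathit{Acyc}_\beta$ that is demanded at some state on a cycle of $R_\beta$ as follows. Build a digraph $G$ from $(S,R_\beta)$ by replacing each transition $(s,t)$ with a path of two arcs, of weights $z_{st}$ and $0$. If $c_\beta=1$, also split each state $t$ into an entry and an exit vertex, joined by an arc of weight $y_t$. If $G$ has $m$ arcs, apply Theorem 5.1 with
$$\ell(a)=1+\lfloor3m\min(1,\,2w\cdot\mathrm{weight}(a))\rfloor,\qquad\Lambda=m.$$
For each arc of $F$, upgrade the state or cut the transition from which it came.

### 5.2. Properties of the algorithm

**Lemma 5.2.** When *Relax* is called, the abstract program is feasible and $\nu\le\mathrm{opt}(M,\phi)$.

*Proof.* A repair exists, because $\sigma\models\phi$. Let $M'$ be an optimal one. We turn it into a concrete solution and then average that solution over the classes.

Let $y$ be the indicator of the touched states and $z$ the indicator of $R\setminus R'$. The objective is then at most $d(M,M')$. Put $x_{\theta,s}=1$ if $s\in S'$ and $M',s\models\theta$, and $x_{\theta,s}=0$ otherwise.

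The initial constraints hold by Lemma 4.5, and (L1)–(L3) hold by the semantics. In (L4), suppose that $x_{\theta,s}=1$ and $c_\beta y_s=0$. Then $s$ violates $\beta$ in $M'$ too. So $\theta_1$ holds at $s$, and $\theta$ holds at every successor whose transition survives. Constraint (L5) is Lemma 4.4(a).

For (L6), give each $(t,u)\in R_\beta$ the weight $c_\beta y_t+z_{tu}$. Let $\delta_\theta$ be the resulting distance, truncated at $1$. Only the last inequality could fail, and only if $x_{\theta,s}=1$ and $s$ lies on a cycle of weight $0$. Such a cycle survives in $M'$ as a cycle of $\neg\beta$-states, contrary to $M',s\models\mathit{Acyc}_\beta$.

Now replace each variable by its average over its class. Each constraint is indexed by a state, a pair or a triple. Group constraints of the same form by the classes of their indices, where a triple $(s,t,u)$ is classified by the classes $P,P',T$ of $(s,t)$, $(t,u)$ and $(s,u)$.

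Within a group, each variable position ranges uniformly over a class. For states and pairs this is biregularity, which also applies to each class $P\subseteq D_\varepsilon$ in (L5). For triples, each pair of $T$ occurs $\kappa^T_{P,P'}$ times, each pair of $P$ occurs $\kappa^P_{T,P'^{-1}}$ times, and each pair of $P'$ occurs $\kappa^{P'}_{P^{-1},T}$ times. Hence the average of a group is exactly the corresponding abstract constraint, evaluated at the averaged variables. The objective is unchanged. ∎

#### 5.2.1. Soundness and completeness

**Theorem 5.3.** For every CTL formula and every abstraction, Algorithm 1 returns a repair if one exists, and FAILURE otherwise.

*Proof.* FAILURE is returned exactly when $\phi$ is unsatisfiable. After *Replace*, each initial state is bisimilar to $r$ and so satisfies $\phi$.

It remains to consider $M''=M[Y,Z]$. We show by induction on the node $\theta$ that, for all $s\in S$,
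$$x_{\theta,s}\ge\tau_\theta\quad\Longrightarrow\quad M'',s\models\theta .$$
This suffices because $\tau_{\phi^*}\le1$. Note that $\tau_\theta\ge1/(2w)$, so the premise implies that $\theta$ is demanded at $s$.

*Base case.*

- Let $\theta=\varepsilon$. By Lemma 4.4(b), it is enough to show that $D_\varepsilon(s)$ meets $Y$ when $M,s\not\models\varepsilon$. For a leaf, (L5) gives $y_s\ge1/(2w)$, so $s\in Y$. For other atoms, Step 2 ensures it.
- Let $\theta=\mathit{Acyc}_\beta$, and suppose that $s$ lies on a $\neg\beta$-cycle of $M''$. This cycle avoids $\sigma$ and $Z$, and it avoids $Y$ if $c_\beta=1$. It is therefore a cycle of $R_\beta$, so Step 3 treated $\theta$. It gives a cycle of $G-F$ through $s$ with at least two vertices. By Theorem 5.1, $G$ has a nonempty closed walk through $s$ of length at most $2m$. Summing (L6) along this walk shows that its weight is at least $x_{\theta,s}\geq1/(2w)$. Its length is therefore at least $3m$, a contradiction.

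*Inductive step.*

- For $\theta_1\wedge\theta_2$, use (L1) and $\tau_{\theta_i}\le\tau_\theta$.
- For $\theta_1\vee\theta_2$, use (L2) and $\tau_\theta=\tau_{\theta_1}+\tau_{\theta_2}$.
- Let $\theta=AX\theta_1$. If $(s,t)$ is not cut, then $x_{\theta_1,t}\ge x_{\theta,s}-z_{st}\ge\tau_\theta=\tau_{\theta_1}$. The only other possible successor is $\sigma$, which satisfies $\theta_1$.
- Let $\theta=A[\theta_1W\beta]$ and $X=\{s:x_{\theta,s}\ge\tau_\theta\}$. Take $s\in X$ that violates $\beta$ in $M''$, and hence in $M$. Then $x'=x_{\theta,s}-c_\beta y_s\ge\tau_\theta$, since otherwise $c_\beta=1$ and $s$ would have been upgraded to satisfy $\beta$. By (L4) and induction, $s$ satisfies $\theta_1$ in $M''$. Every uncut transition $(s,t)$ has $x_{\theta,t}\ge x'-z_{st}\ge\tau_\theta$, so all successors of $s$ lie in $X\cup\{\sigma\}$. Since $\sigma\models\theta$, the formula $\theta$ holds throughout $X$. ∎

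With one initial state, the output of *Replace* is at distance at most $n+2^{O(|\phi|)}$. For a fixed formula this is a ratio of $O(n)$. By Theorem 6.1(3), the exponent cannot be improved for full CTL unless P = NP.

#### 5.2.2. Near-minimality

**Theorem 5.4** (Main theorem). Let $\phi$ be a satisfiable compatible *lp*-CTL formula, and let $\hat M$ be adequate for it. The repair $M''$ returned by Algorithm 1 satisfies
$$\nu\ \le\ \mathrm{opt}(M,\phi)\ \le\ \mathbb E\,d(M,M'')\ \le\ K\nu,$$
where:

1. $K=O(|\phi|^2)$ if $\phi$ is safe. In this case the algorithm is deterministic, and $Y$ and $Z$ are unions of classes.
2. $K=O(|\phi|^2+|\phi|\log n)$ if $\phi$ has no subformula $A[\psi\,U\pi]$.
3. $K=O(|\phi|^2\log n\log\log n)$ in general.

*Proof.* The first two inequalities are Lemma 5.2 and Theorem 5.3. By (1), it remains to count the operations.

In Step 1, suppose that $\rho$ were uniform in $[1/2,1]$. Then each $\tau_\theta$ has density at most $2w$. A given node thus upgrades $s$ with probability at most $2wy_s$, and cuts $(s,t)$ with probability at most $2wz_{st}$. The first rule upgrades at most $2w\nu$ states. There are fewer than $h$ inner nodes, so the best $\rho$ selects at most $2wh\nu$ operations. For safe formulas the other steps do nothing, which proves (1).

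If Step 2 is executed, then $\nu\ge1/(2w)$ by (L5). Sampling upgrades $O(w\nu\log(2hn))$ states in expectation. For an open pair, $\sum_{t\in D_\varepsilon(s)}y_t\ge1/(2w)$, so the sample misses $D_\varepsilon(s)$ with probability at most $1/(2hn)$. There are at most $hn$ open pairs, so the expected number of further upgrades is at most $1/2\le w\nu$. This proves (2).

If Step 3 treats an atom, then summing (L6) along a simple cycle through a demanded state gives $\nu\ge1/(2w)$. The graph $G$ has $O(n^2)$ vertices, and
$$\frac1\Lambda\sum_a\ell(a)\le1+6w\nu\le8w\nu.$$
Hence $\mathbb E|F|=O(w\nu\log n\log\log n)$. Summing over at most $h$ atoms proves (3). ∎

#### 5.2.3. Weakening compatibility

Let $\Omega$ be the conjunction of all arguments of $AX$ in $\phi$ and all subformulas $A[\psi\,V\pi]$. An *obligation* is $\mathit{true}$, an argument of $EX$, or a subformula $E[\beta\,V\varepsilon]$. Call $\phi$ *weakly compatible* if $\Omega\wedge\xi$ is satisfiable for every obligation $\xi$.

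*Example.* The specification
$$AG(\neg c_1\vee\neg c_2)\wedge AG(\neg t_1\vee AFc_1)\wedge AG(\neg t_2\vee AFc_2)$$
is not compatible. It is weakly compatible, because a cycle that alternates between $c_1$ and $c_2$ satisfies $\Omega$.

**Theorem 5.5.** Fix a satisfiable, weakly compatible *lp*-CTL formula $\phi$. Let $M\not\models\phi$ have one initial state and maximum in-degree $\Delta$, and let $\hat M$ be adequate. A constant number of calls to Algorithm 1 yields a repair of expected distance $O(\Delta\log n\log\log n)\cdot\mathrm{opt}(M,\phi)$. If $\phi$ is safe, the factor is $O(\Delta)$. All constants depend on $\phi$.

*Proof.* For a valuation $\mu$, let $M_\mu$ be $M$ with its initial state $s_0$ relabeled by $\mu$. Apply
$$Q[\psi_1V\psi_2]\equiv\psi_2\vee(\psi_1\wedge QX\,Q[\psi_1V\psi_2])$$
to $\phi$ until every until operator is below an $X$. Then evaluate under $\mu$ the leaves that are not below an $X$. The result $\phi_\mu$ is equivalent to $\phi$ at states labeled $\mu$. It is a positive Boolean combination of constants, formulas $AX\psi$ with $\psi$ a conjunct of $\Omega$, and formulas $EX\xi$ with $\xi$ an obligation.

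Let $\flat$ replace each leaf of $\phi$ other than $\mathit{false}$ by a fresh proposition, interpreted in a KS by the truth value of that leaf. Then $\phi_\mu^\flat$ is a compatible *lp*-CTL formula. The same classes are adequate for $M_\mu^\flat$, because $\{s_0\}$ is an abstract state. If $\mu$ labels $s_0$ in an optimal repair $M'$, then $M'^\flat$ shows that $\mathrm{opt}(M^\flat_\mu,\phi^\flat_\mu)\le\mathrm{opt}(M,\phi)$.

For each $\mu$ for which the algorithm succeeds, let $H=M_\mu^\flat[Y,Z]$ be its output. Build $M''$ as follows.

- Take the states and labels of $M_\mu$.
- For each obligation $\xi$, add a fixed finite KS with a state $g_\xi\models\Omega\wedge\xi$.
- Keep the transitions of $H$ into $S\setminus Y$.
- If $s\in S$ has an $H$-successor in $Y\cup\{\sigma\}$, give it transitions to all $g_\xi$.

Then $d(M,M'')=O(\Delta(|Y|+|Z|)+1)$.

We claim that $H,s\models\psi^\flat$ implies $M'',s\models\psi$, for subformulas $\psi$ of $\phi$ and $s\in S\setminus Y$. We use induction on $\psi$. Leaves and Boolean connectives are immediate. For a universal operator, a path of $M''$ follows $H$ inside $S\setminus Y$ until it enters some $g_\xi$, if it ever does. At that point $\Omega$ supplies what is still required. For an existential operator, follow a witness in $H$. If it enters $Y\cup\{\sigma\}$ before it is complete, go instead to $g_\xi$ for the obligation $\xi$ of that operator.

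The arguments for $AX$ and $EX$ do not use the label of $s$, so they also apply when $s\in Y$. They give $M'',s_0\models\phi_\mu$, and hence $M''\models\phi$. Return the closest $M''$ over all $\mu$. The bound follows from Theorem 5.4 and $\mathrm{opt}(M,\phi)\ge1$. ∎

### 5.3. Complexity issues

*Replace* takes time $|\hat M|\cdot2^{O(|\phi|)}$. No complete algorithm for full CTL can be polynomial in $|\phi|$, since it would decide CTL satisfiability, which is EXPTIME-complete [7].

With $k$ classes, the abstract program has $O(hk^3)$ constraints, and its coefficients are computed from the recorded cardinalities. So *Relax* is polynomial in both $|\hat M|$ and $|\phi|$. The same holds for Step 1 of *Round*, whose outcome changes at only polynomially many values of $\rho$. Thus the estimate $\nu$, and for safe formulas the whole repair, is computed without access to $M$.

Steps 2 and 3 run during concretization. The states $s$ for which $D_\varepsilon(s)$ meets the sample are found by one backward search per subformula. Given the class of each state and transition, both steps take $\mathrm{poly}(|\phi|)\cdot\tilde O(|M|)$ arithmetic operations in expectation. This is close to the cost of writing out the repaired KS.

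### 5.4. Application

Consider $k$ identical processes with a fixed set $C$ of local states, so that $S=C^k$. Suppose that $R$, $S_0$ and $L$ are invariant under permutations of the processes and can be evaluated in time polynomial in $k$.

The orbit of a pair of global states is determined by a table that counts the processes in each element of $C^2$. Hence the orbits form a pair abstraction with at most $(k+1)^{|C|^2}$ classes. The cardinalities and the numbers $\kappa$ are obtained from the multinomial coefficients of such tables over $C^2$ and $C^3$. For compatible *lp*-CTL, the minimum repair distance of this exponentially large model is therefore estimated within a factor $O(|\phi|^2k\log k)$ in time polynomial in $k$ and $|\phi|$.

The repairs may break the symmetry, and this can be necessary. Let the initial state lead to $N$ clients, each client to all of $N$ servers, and each server to a final looping state. Let $p$ hold nowhere, and take $\phi=AXEXp$. Relabeling one server is optimal. A repair that treats all clients alike and all servers alike costs at least $N$. *Relax* assigns $y=1/N$ to the servers, and *Round* makes $O(\log N)$ changes in expectation.

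## 6. Lower Bounds

A *production* is a rule $X::=\mathit{op}(X_1)$ or $X::=\mathit{op}(X_1,X_2)$. Here $X\in\{\varepsilon,\pi,\phi\}$, $X_i\in\{\beta,\varepsilon,\pi,\phi\}$, and $\mathit{op}$ is $\wedge$, $\vee$, $QX$ or $Q[\cdot\,V\cdot]$. A production is *new* if adding it to Definition 4.1 enlarges the language of some nonterminal.

**Theorem 6.1.** The following hold for KSs with one initial state and for every $\eta>0$.

1. Minimum repair for $AGp$ is APX-hard.
2. For $AXEXp$, ratio $o(\log n)$ is NP-hard. For $AXAFp$, any constant ratio gives the same ratio for Directed Feedback Vertex Set.
3. For the weakly compatible *lp*-CTL formula $AX(EXp\wedge EX\neg p)$, ratio $n^{1-\eta}$ is NP-hard.
4. With any new production, the grammar generates a fixed compatible formula for which no polynomial-time algorithm has ratio $2^{\log^{1-\eta}n}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

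A recent preprint shows that every constant ratio is NP-hard for Directed Feedback Vertex Set [9].

*Proof of (1).* Vertex Cover is APX-hard on cubic graphs [10]. Take a cubic graph with $N$ vertices and minimum cover size $\tau\geq N/2$. The initial state leads to $4N+1$ intermediate states, each of which leads to a state $u_e$ for every edge $e$. The state $u_e$ leads to $t_v$ for both ends $v$ of $e$. Each $t_v$ leads to four private states with self-loops. Only these private states violate $p$.

Given a cover $C$, relabel the four successors of $t_v$ for $v\in C$, and remove the three transitions into $t_v$ for $v\notin C$. This is a repair at distance $3N+|C|\le4N$.

Conversely, in a repair at distance at most $4N$, all $u_e$ remain reachable. Let $C$ be the set of $v$ such that an original transition into $t_v$ survives. Each $v\in C$ costs four changes below $t_v$, and each $v\notin C$ costs three removals. By totality, each edge $e$ not covered by $C$ costs a new transition from $u_e$. Adding one end of each uncovered edge to $C$ turns a repair at distance $3N+j$ into a cover of size at most $j$. Since $3N\le6\tau$, ratio $1+\gamma$ for repair gives ratio $1+7\gamma$ for Vertex Cover. ∎

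The remaining reductions share one construction. There are $N$ *variable* states, in which only the proposition $b$ holds. Each leads to a looping state in which all propositions hold. To *select* a variable is to make all propositions true in it.

For each constraint of the source problem, we take $J$ copies of a gadget, which may have transitions into the variables. The initial state leads to the roots of all copies, and the formula is $AX\theta$.

A copy is *intact* if its labels, its outgoing transitions and its transition from the initial state are unchanged. In a repair at distance less than $J$, every constraint has an intact copy, and the root of that copy satisfies $\theta$. Unless stated otherwise, $J=N+1$.

*Proof of (2).* Hitting Set is NP-hard to approximate within a factor that is some constant times the logarithm of the instance size [11]. The gadget for a set is one state leading to its members, and $\theta=EXp$. Selecting a hitting set gives a repair. In a repair at distance at most $N$, the relabeled variables form a hitting set.

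For Directed Feedback Vertex Set, add the arcs of the digraph between the variables. The gadget is one $\neg p$-state leading to all variables, and $\theta=AFp$. Selecting a feedback vertex set gives a repair. In a repair at distance at most $N$, the variables that are relabeled or lose an outgoing transition meet every cycle. ∎

*Proof of (3).* Two-colourability of 3-uniform hypergraphs is NP-complete [12]. The gadget for a hyperedge is one state leading to its members. Take $J=N^c$, so that $n\le N^{c+4}$. A two-colouring gives a repair at distance at most $N$, and a repair at distance less than $J$ gives a two-colouring. The gap $N^{c-1}$ exceeds $n^{1-\eta}$ for a large enough constant $c$. ∎

*Proof of (4).* We reduce from Min-Rep. Each constraint is a nonempty list of pairs $(v_i,v_i')$ of variables, for $1\le i\le k$. The task is to select as few variables as possible so that every constraint has a fully selected pair. This problem has the stated hardness [13].

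For four families of formulas $\theta$, we give gadgets with root $r$ and two properties:

- If variables are selected so that some pair is fully selected, then $r\models\theta$.
- If the copy is intact and every pair has a member with its original label, then $r\not\models\theta$.

The optimum is then preserved, and a repair at distance at most $N$ yields a solution that is no larger. The construction has polynomial size, so the hardness transfers. We write $u\{a\}$ for a state in which exactly $a$ holds.

**(H1)** Let $\theta=EXT$ or $\theta=E[b\,VT]$, where $T$ is $AXp$ or $A[a\,V'p]$.

Use $r\{b\}\to u_i\{a\}\to v_i,v_i'$. The formula $T$ fails at $r$. At $u_i$, it holds if both variables are selected and fails if one keeps its label. Since $u_i$ lacks $b$, the formula $\theta$ holds at $r$ exactly when $T$ holds at some $u_i$.

**(H2)** Let $\theta=EX(EX(a\wedge EXp)\wedge EX(c\wedge EXp))$.

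Use $r\to u_i$, together with $u_i\to f_i\{a\}\to v_i$ and $u_i\to f_i'\{c\}\to v_i'$. Then $\theta$ holds at $r$ exactly when both members of some pair satisfy $p$.

**(H3)** Let $\theta=E[\psi\,Vq]$, where $\psi$ is $g\vee\chi$ or $A[\chi\,Ug]$, and $\chi=b\wedge EX(a\wedge EXEXp)$.

Use the paths
$$r\{g\}\to u_i\{b\}\to m_i\{g\}\to u_i'\{b\}\to e\{g,q\},$$
with a loop at $e$. Add a side path $u_i\to f_i\{a,g\}\to\bar f_i\{\}\to v_i$, and a similar one from $u_i'$ to $v_i'$.

The formula $\psi$ holds at all $g$-states. At $u_i$ or $u_i'$, it holds exactly when the corresponding variable satisfies $p$. Both $\psi$ and $q$ fail at the unlabeled states, so a witness cannot use a side path. It must reach $e$ through some $u_i$ and $u_i'$.

**(H4)** Let $\theta=A[b\,VT]$, where $T$ is $AXp$, $c\wedge A[a\,Up]$, $EXp$ or $E[a\,V'p]$.

Use $r=m_0$ and layers $m_{i-1}\to u_i,u_i'\to m_i$, with $u_i\to v_i$ and $u_i'\to v_i'$. The state $m_k$ leads to an unlabeled looping state. The states $u_i,u_i'$ have label $\{a,b,c\}$. The state $m_i$ has $b$ exactly when $i<k$, has $p$ exactly for the first two choices of $T$, and has no other proposition.

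Then $T$ fails at every $m_i$. At $u_i$ or $u_i'$, it holds if the variable is selected and fails if the variable keeps its label. If every pair has an unchanged member, some path reaches the $\neg b$-state $m_k$ without meeting $T$. If some pair is fully selected, every path meets $T$, either in that layer or after leaving through a variable, and all earlier states satisfy $b$.

It remains to show that every new production generates a negation-free formula equivalent to one of these $\theta$, and hence also one equivalent to $AX\theta$. Every nonterminal generates all propositional formulas. Every nonterminal other than $\beta$ includes $\varepsilon$ or $\pi$. The new productions are as follows.

- For any $X$:
  - An $E$-operator whose last argument includes $\pi$ gives (H1).
  - An operator $E[\cdot\,V\cdot]$ whose first argument is not $\beta$ gives (H3).
  - An operator $A[\cdot\,V\cdot]$ whose last argument includes $\varepsilon$ gives (H4).
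- For $X=\varepsilon$, in addition:
  - An $A$-operator, or a Boolean connective with an argument that includes $\pi$, gives (H1).
  - The production $\varepsilon\wedge\varepsilon$ gives (H2).
- For $X=\pi$, in addition, each of the following gives (H4): $AX$, an $E$-operator, a Boolean connective with an argument that includes $\varepsilon$, and a conjunction with an argument $\pi$.

Every other production is already subsumed by Definition 4.1. ∎

## 7. Related Work

The closest work is [1], which supplies the problem, the distance and the use of KMTSs for repair. Its algorithm can be far from optimal even on *mr*-CTL. On a path whose first state alone satisfies $p$, it repairs $AGp$ by relabeling $n-1$ states, although two changes suffice.

We do not rely on the soundness theorem of [1], because the $EX$ routine as printed can fail on nested formulas. Take $EXAXp$ on a two-state cycle whose initial state violates $p$ and whose other state satisfies it. The routine adds a loop at the initial state and returns, but the formula is still false.

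On concrete models, CTL repair was studied by Buccafurri et al. [14] and by Zhang and Ding [15]. Attie and Saklawi [3] encode repair by removal of transitions into SAT and prove it NP-complete. Carrillo and Rosenblueth [2] handle full CTL with a nondeterministic algorithm that protects the subformulas it has already established. Attie and Cocke [4] repair a symmetry quotient and lift the result to a symmetric substructure. Section 5.4 shows that insisting on symmetric repairs can cost a linear factor in the distance $d$.

Several of our tools come from elsewhere. Averaging a linear program over an equitable partition follows Grohe et al. [5]. Threshold rounding of implications is familiar from minimum constraint satisfaction [16]. Step 2 is the usual randomized rounding for covering problems [17]. Step 3 follows the rounding of fractional feedback sets by Seymour [18] and Even et al. [19], using the decomposition of [8]. Abstracting pairs of states to handle liveness is in the spirit of transition predicate abstraction [20]. The gadget (H4) is a label-cut reduction of the kind studied in [21].

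## 8. Conclusions

Abstract repair can be made complete for full CTL. For compatible *lp*-CTL formulas and adequate abstractions, it can also be made minimal up to a polylogarithmic factor in the number of states. The optimization takes time polynomial in the abstract model, and for safe formulas the factor does not depend on the model at all.

The savings depend on the existence of a small adequate abstraction, as in symmetric systems, and the method has not been evaluated experimentally. Its repairs are small in the distance $d$, but they lead into a new absorbing state, which an application may wish to forbid. Guarantees under such restrictions, and the best dependence of the ratio on $|\phi|$, remain open.
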